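# Mesh-independent convergence of a randomized topological gradient method, with an application to obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A topological derivative describes one small change of a design, whereas a fast algorithm must make very many changes at once. We consider uniformly elliptic linear systems in at most three dimensions, with the design in the principal part and an objective that is smooth in the state. On a random sample of the cells of density $t$, topological derivatives are shown to be additive up to an expected error $O(t^{3/2})$, simultaneously for all subsets of the sample and uniformly in the mesh and the design. This yields a descent method that reaches expected $L^1$-stationarity $\varepsilon$ with $O(\varepsilon^{-3})$ linear solves on every mesh, without relaxation, filters or perimeter penalties. For compliance minimization the bound extends to true voids, provided that moves preserve local connectivity. For a set formulation of the obstacle problem in which the active set keeps a fixed positive conductivity, the method reaches any given accuracy from every initial set, in a number of steps that is bounded on all sufficiently fine grids.

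**Keywords** Mesh independence · Obstacle problem · Random restriction · Topological derivative · Topology optimization

## 1 Introduction

Many design and free boundary problems have a set as their unknown. A model is

$$\text{minimize } \int_\Omega \Phi_{\chi(x)}(x,u(x))\,dx\quad\text{subject to}\quad -\operatorname{div}(A_\chi\nabla u)=f_\chi , \tag{1.1}$$

with suitable boundary conditions, where $\chi$ assigns one of finitely many materials to each cell of a mesh. Topological gradient methods [1, 7, 18] compute the effect of one small inclusion and change the design wherever this effect is favourable.

Hintermüller and Laurain [11] applied this idea to the obstacle problem. They solve a Neumann problem on a trial inactive set and minimize the violation of complementarity with respect to that set. Their aim was to avoid the mesh dependence of active set solvers, which is analyzed in [16]. They observed iteration counts that change little under refinement, but gave no convergence theorem. This raises the question whether a topological gradient method can be proved to be mesh independent.

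The difficulty is that a bounded number of iterations forces a positive fraction of all cells to change in one step. If the design enters the principal part, the first-order effect of a small set depends on its shape [3]. The sum of the single-cell derivatives is then wrong at leading order, and it can have the wrong sign (Sect. 3.3). Moreover, iterates may oscillate on the scale of the mesh, where expansions about a smooth design do not apply.

We overcome this by changing only cells in a random sample, whose density does not depend on the mesh. The results are as follows.

- On such a sample the objective is nearly additive, uniformly over all subsets. One trial solve and one adjoint solve estimate all topological derivatives in the sample, so no polarization tensor is needed (Theorem 1).
- The resulting method reaches expected $L^1$-stationarity $\varepsilon$ in $O(\varepsilon^{-3})$ solves (Theorem 2). This covers conduction and elasticity with bounded contrast and smooth objectives in dimension $d\le3$. It also covers compliance problems with voids, for moves that preserve local connectivity.
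- For the obstacle problem, with the Neumann holes of [11] filled by a material of fixed conductivity $\kappa\in(0,1)$, nearly stationary sets on fine grids nearly solve the problem. The method therefore converges globally and mesh independently for a least-squares functional of the type used in [11] (Theorem 3), and at an algebraic rate for an energy functional (Theorem 4).

We compare this with earlier work. The convergence results for descent methods on sets in [10, 14, 21] rest on first-order expansions that do not depend on the shape of the perturbation, as is the case for source terms. Other approaches pass to densities or to regularized problems; recent examples are [9, 22]. We know of no earlier mesh-independent iteration bound for a topological gradient method applied to the unrelaxed problem (1.1).

Our tools have three sources. Expansions of homogenized coefficients under Bernoulli perturbations were proved in [4, 15]. They concern averages in stationary media, while we need a bound for a subset chosen after the sample has been inspected. For this we use the random restriction technique of Bourgain and Tzafriri [2], in the form developed in [17, 20]. Our adjoint equation is a variant of the averaged adjoint of [6, 19].

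Section 2 states the additivity theorem and the problem classes. Section 3 presents the algorithm and its complexity, and Sect. 4 treats the obstacle problem. The longer proofs are in the appendices.

## 2 Topology optimization with many simultaneous changes

Throughout, $s^\pm=\max(\pm s,0)$.

### 2.1 The setting

Fix a current design. A *switch* is a prescribed change in one cell. Let $E$ be a finite family of switches that can be applied in any combination. The state lies in a real Hilbert space $V$ with norm $\|\cdot\|$. Each $e\in E$ has a seminorm $|\cdot|_e$, induced by a semi-inner product, which measures a function on the corresponding cell.

The current design has a bilinear form $a$, a load $b\in V^*$ and an objective $j:V\to\mathbb R$. The switch $e$ adds $m_e$, $b_e$ and $j_e$ to them. For $F\subset E$ put $a_F=a+\sum_{e\in F}m_e$, and define $u_F\in V$ and $J(F)$ by

$$a_F(u_F,\varphi)=b(\varphi)+\sum_{e\in F}b_e(\varphi)\quad\forall\varphi\in V,\qquad J(F)=j(u_F)+\sum_{e\in F}j_e(u_F). \tag{2.1}$$

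We write $u=u_\emptyset$ and abbreviate the index $\{e\}$ by $e$. The forms need not be symmetric.

**Assumption 1** There are $\Lambda\ge1$ and $\beta_e>0$ with $\sum_e\beta_e^2\le\Lambda^2$ such that the following hold for all $v,v',\varphi\in V$ and $F\subset E$.

(i) We have $\sum_e|v|_e^2\le\|v\|^2$ and

$$|a(v,\varphi)|\le\Lambda\|v\|\|\varphi\|,\qquad |m_e(v,\varphi)|\le\Lambda|v|_e|\varphi|_e,\qquad a_F(v,v)\ge\Lambda^{-1}\|v\|^2 .$$

(ii) We have $\|b\|\le\Lambda$, $|b_e(v)|\le\beta_e|v|_e$ and

$$|j_e(v)-j_e(v')|\le(\beta_e+\Lambda|v|_e+\Lambda|v'|_e)\,|v-v'|_e .$$

(iii) The functional $j$ is differentiable, $\|j'(0)\|\le\Lambda$, and

$$|(j'(v)-j'(v'))\varphi|\le\|v-v'\|_0\|\varphi\|_0 .$$

Here $\|v\|_0=\|\iota v\|$ for a compact operator $\iota$ from $V$ into a Hilbert space, whose singular values satisfy $\sum_k s_k^4\le\Lambda^4$.

For affine $j$ one may take $\iota=0$.

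### 2.2 Additivity of the topological derivative

We use the exact discrete topological derivative

$$\mathcal T_e=J(\{e\})-J(\emptyset).$$

For exact solves and a cell shrinking to a point inside one material, $\mathcal T_e$ divided by the cell volume is the difference quotient that defines the classical topological derivative. The quantity $\mathcal T_e$ remains meaningful for rough designs and discretized equations, where analytic and numerical sensitivities may differ [8].

Define the adjoint state $p_F\in V$ by

$$a(\varphi,p_F)=\bar\jmath_F(\varphi)\quad\forall\varphi\in V,\qquad \bar\jmath_F=\int_0^1j'(u+s(u_F-u))\,ds, \tag{2.2}$$

and the *share* of a switch $e\in F$ by

$$\tau_e(F)=j_e(u_F)+b_e(p_F)-m_e(u_F,p_F). \tag{2.3}$$

Since $j(u_F)-j(u)=a(u_F-u,p_F)$, equation (2.1) gives

$$J(F)-J(\emptyset)=\sum_{e\in F}\tau_e(F),\qquad \mathcal T_e=\tau_e(\{e\}). \tag{2.4}$$

A *sample of density $t$* is a random set $S\subset E$ that contains each element independently with probability $t$. Put

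$$Z(S)=\max_{F\subset S}\sum_{e\in F}|\tau_e(F)-\mathcal T_e| .$$

**Theorem 1** *Let Assumption 1 hold, and let $S$ be a sample of density $t\in(0,1]$. Then*

$$\mathbb E\max_{F\subset S}\Big|J(F)-J(\emptyset)-\sum_{e\in F}\mathcal T_e\Big|\le\mathbb E\,Z(S)\le C_\Lambda t^{3/2}, \tag{2.5}$$

*where $C_\Lambda$ depends only on $\Lambda$, and at most polynomially. Within the class defined by Assumption 1 the exponent $3/2$ cannot be increased.*

The proof is in Appendix A. The decrease predicted by the derivatives in the sample has mean $t\sum_e\mathcal T_e^-$, so the error in (2.5) is of higher order in $t$.

### 2.3 Two classes of problems

**Class 1: elliptic systems with bounded contrast.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, partitioned into finitely many measurable cells. Let $V$ be any closed subspace of $H^1(\Omega;\mathbb R^m)$, for instance a conforming finite element space. Write $Dv=(v,\nabla v)$. For a cellwise constant $\chi$ with values in $\{0,\dots,q\}$, let $u\in V$ solve

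$$\int_\Omega A_\chi Du\cdot D\varphi=b^0(\varphi)+\int_\Omega f_\chi\cdot D\varphi\quad\forall\varphi\in V,$$

and let

$$J(\chi)=j^0(u)+\int_\Omega\Phi_\chi(x,u).$$

We assume that $A_i\in L^\infty$, $f_i\in L^2$ and $b^0,j^0\in (H^1)^*$, and that the forms are coercive uniformly in $\chi$ and $V$. The $\Phi_i$ are Carathéodory functions with $\Phi_i(\cdot,0)\in L^1$ and $\nabla_u\Phi_i(\cdot,0)\in L^2$, and $\nabla_u\Phi_i$ is uniformly Lipschitz in $u$.

There are $q$ families of switches. The $k$-th family replaces the material $i$ of a cell by $i+k$ modulo $q+1$. Take for $|v|_e$ the $L^2$-norm of $Dv$ on the cell. Then (i) and (ii) follow from the Cauchy–Schwarz inequality. For $\iota$ take a multiple of the embedding $V\to L^2$. Its singular values are $O(k^{-1/d})$ uniformly in $V$, which gives (iii) because $d<4$. Thus $\Lambda$ and $\sup|J|$ are bounded independently of the cells, of $V$ and of the design.

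**Class 2: compliance with voids.** Let $\Omega$ consist of cubes of side $h$, each solid or void. Use multilinear elements for conduction or linear elasticity, with one fixed material and zero stiffness in the void. For a fixed load $f$ and $\ell\ge0$ let

$$J=\sup_v\big(2f(v)-a(v,v)\big)+\ell\cdot(\text{solid volume}).$$

A cube $e$ may be switched only if its vertices are neither clamped nor loaded and the block of $3^d$ cubes around it lies in $\Omega$. Minimizing the energy of this block over the values at the vertices of $e$ gives a quadratic form $Q_e$ in the nodal values on the boundary of the block. We say that the switch *preserves local connectivity* if it does not change the kernel of $Q_e$. Only such switches are allowed. They include opening a hole in the solid and adding or removing a cube at a flat boundary.

There are finitely many block patterns, and their forms all scale by the same power of $h$. Hence the forms before and after an allowed switch are equivalent, with a constant depending only on $d$ and the material.

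Split the allowed switches into $q=3^d$ families by position modulo 3. Within a family the blocks do not overlap, so we can eliminate the vertices of all its cubes. Let $V$ be the space of remaining nodal values modulo the kernel of the current energy, with the energy norm, and let $|v|_e^2=Q_e(v)$. Then (i) holds. Moreover $b=j'=f$, $b_e=0$, the $j_e$ are constants, and $\|f\|^2$ equals the current compliance. So Assumption 1 holds for all designs with $J\le J_0<\infty$, with $\Lambda$ depending only on $d$, the material and $J_0$.

## 3 The sample-and-keep algorithm

Suppose that each design $\chi$ has $q$ families of switches $E_1(\chi),\dots,E_q(\chi)$. We measure stationarity by

$$R(\chi)=\sum_{k=1}^q\sum_{e\in E_k(\chi)}\mathcal T_e^- .$$

This is the $L^1$-norm of the negative part of the cellwise topological gradient. It vanishes exactly when no single switch improves the design.

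### 3.1 The discrete algorithm

*Step 1.* Choose a design $\chi^0$ and a number $n$ of iterations. Set $t=n^{-2/3}$ and $k=0$.

*Step 2.* Choose one of the $q$ families of $\chi^k$ uniformly at random, and draw from it a sample $S$ of density $t$.

*Step 3.* Compute $u_S$ from (2.1), $p_S$ from (2.2) and the shares $\tau_e(S)$ from (2.3).

*Step 4.* Put $F=\{e\in S:\tau_e(S)<0\}$ and compute $J(F)$. If $J(F)<J(\emptyset)$, obtain $\chi^{k+1}$ by applying the switches in $F$. Otherwise put $\chi^{k+1}=\chi^k$.

*Step 5.* Increase $k$ by one, and return to step 2 if $k<n$.

An iteration needs three linear solves. None of the constants in Assumption 1 has to be known.

### 3.2 Mesh independence

**Theorem 2** *Suppose that Assumption 1 holds with one $\Lambda$ for all families of all designs with $J\le J(\chi^0)$. Then $J(\chi^k)$ is nonincreasing and*

$$\frac1n\sum_{k=0}^{n-1}\mathbb E\,R(\chi^k)\le q\,\big(J(\chi^0)-\inf J+2C_\Lambda\big)\,n^{-1/3}. \tag{3.1}$$

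*Hence a uniformly chosen iterate satisfies $\mathbb E R\le\varepsilon$ after $O(\varepsilon^{-3})$ linear solves. The constant is independent of the mesh in Class 1, and also in Class 2 if $J(\chi^0)$ is bounded.*

*Proof* Let $F$ be the set of step 4. For $e\in S$, the number $\mathbf 1_F(e)\mathcal T_e+\mathcal T_e^-$ is zero unless exactly one of $\mathcal T_e$ and $\tau_e(S)$ is negative. In that case it equals $|\mathcal T_e|\le|\tau_e(S)-\mathcal T_e|$. Together with (2.4) this gives

$$J(F)-J(\emptyset)\le\sum_{e\in F}\mathcal T_e+Z(S)\le-\sum_{e\in S}\mathcal T_e^-+2Z(S).$$

By Theorem 1,

$$\mathbb E\big[J(\chi^{k+1})\mid\chi^k\big]\le J(\chi^k)-\frac tq R(\chi^k)+2C_\Lambda t^{3/2}.$$

Sum over $k$ and use $nt^{3/2}=1$ and $nt=n^{1/3}$. □

### 3.3 Failure of thresholding

The customary update, used also in [11], switches all cells whose derivative lies below a level found by line search. It admits no bound like (3.1), even with exact derivatives.

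**Proposition 1** *There are two-material problems on arbitrarily fine grids, satisfying Assumption 1 uniformly, and designs with $R\ge1/16$, for which switching any nonempty set $\{e:\mathcal T_e\le c\}$ increases $J$.*

*Proof* Let $h=1/N$, $N\ge3$. Consider the resistor network on $\{0,\dots,N\}\times\mathbb Z_N$. The cells are its edges, with conductance 1 or 2. Ground the first column of nodes and inject the current $h$ at each node of the last. Let $J$ be the compliance plus $\frac9{16}h^2$ for each edge of conductance 2. Assumption 1 holds uniformly in the energy norm.

Start with all conductances equal to 1. Each of the $N^2$ horizontal edges has voltage drop $h$. Its effective resistance $r$ is at most $3/5$, because it has two disjoint detours of length three. Switching it lowers the compliance by $h^2/(1+r)\ge\frac58h^2$. Hence $R\ge1/16$.

The set $\{\mathcal T_e\le c\}$ is invariant under $\mathbb Z_N$, so it consists of complete layers of parallel edges. A layer costs $\frac9{16}h$. Each horizontal layer lowers the compliance by exactly $\frac12h$, and vertical layers do not change it. □

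## 4 The obstacle problem

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and consider

$$-\Delta y+\lambda=f,\quad y\le\psi,\quad\lambda\ge0,\quad\lambda(\psi-y)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$

We assume that $\psi\in C^2(\bar\Omega)$, that $\psi>0$ on $\partial\Omega$, and that $g=f+\Delta\psi$ is a bounded function. Nothing is assumed about the contact set.

As in [11] we use finite differences. Let $\Omega_h$ be the set of interior nodes of the uniform grid of width $h$. For $x\in\Omega_h$ let $\nabla v(x)$ be the vector of quotients $(v(x')-v(x))/h$ over the $2d$ neighbours $x'\sim x$. For grid functions we write

$$\int_Bv=h^d\sum_{x\in B}v(x),\qquad \int=\int_{\Omega_h},\qquad \|v\|^2=\int(v^2+|\nabla v|^2).$$

The discrete problem for the gap $\psi-y$ has a unique solution $w^*$:

$$w^*\ge0,\quad\lambda^*:=g-\Delta_hw^*\ge0,\quad\lambda^*w^*=0\ \text{ in }\Omega_h,\qquad w^*=\psi\ \text{ on }\partial\Omega. \tag{4.1}$$

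A design is a trial active set $\mathcal A\subset\Omega_h\cap\{g>0\}$, and $\mathcal I=\Omega_h\setminus\mathcal A$. A switch moves one node of $\{g>0\}$ to the other set, so $q=1$. Fix $\kappa\in(0,1)$ and put

$$c_{xx'}=1-\tfrac{1-\kappa}2\big(\mathbf 1_{\mathcal A}(x)+\mathbf 1_{\mathcal A}(x')\big),\qquad L_{\mathcal A}v(x)=h^{-2}\sum_{x'\sim x}c_{xx'}\big(v(x')-v(x)\big).$$

The state $w=w_{\mathcal A}$ solves

$$L_{\mathcal A}w=g\mathbf 1_{\mathcal I}\ \text{ in }\Omega_h,\qquad w=\psi\ \text{ on }\partial\Omega. \tag{4.2}$$

If $\mathcal I$ has no islands, the formal limit $\kappa\to0$ gives the system of [11]: a Neumann problem on $\mathcal I$ and a harmonic extension to $\mathcal A$. Let $a_{\mathcal A}$ be the symmetric form of $-L_{\mathcal A}$, summed over the edges that meet $\Omega_h$. Then

$$a_{\mathcal A}(v,\varphi)=a_\emptyset(v,\varphi)-\tfrac{1-\kappa}2\int_{\mathcal A}\nabla v\cdot\nabla\varphi. \tag{4.3}$$

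We consider two objectives:

$$J_{\rm ls}(\mathcal A)=\int_{\mathcal I}\omega_1(w^-)^2+\int_{\mathcal A}\omega_2(w^+)^2,\qquad J_{\rm en}(\mathcal A)=-\tfrac12a_{\mathcal A}(w,w)-\int_{\mathcal I}gw .$$

The weights $\omega_i$ lie between two fixed positive multiples of $g^+$. If $\inf g>0$ they may be constants, and then $J_{\rm ls}$ is the functional $\alpha_1J_1+\alpha_2J_2$ of [11], evaluated on (4.2).

Assumption 1 holds for the unknown $w-\psi$, uniformly in $h$ and $\mathcal A$, with

$$|v|_x^2=h^d\big(v(x)^2+|\nabla v(x)|^2\big),\qquad\beta_x=Ch^{d/2}.$$

For $J_{\rm ls}$, condition (iii) holds because the eigenvalue of $-\Delta_h$ with index $k\in\mathbb N^d$ is at least $4|k|^2$. For $J_{\rm en}$ we use the state equation to write

$$J_{\rm en}=-\tfrac12a_{\mathcal A}(\psi,w)-\tfrac12\int_{\mathcal I}g(w+\psi),$$

which is affine in $w$. Both objectives are uniformly bounded, so Theorem 2 applies. The constants below depend on $\kappa$ and the data, but not on $h$ or on the sets.

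**Theorem 3** *Let $J=J_{\rm ls}$. For every $\eta>0$ there is $C_\eta$ such that every design satisfies*

$$J_{\rm ls}(\mathcal A)\le\eta+C_\eta\big(R(\mathcal A)+h^{1/3}\big). \tag{4.4}$$

*Suppose in addition that $g$ is continuous almost everywhere and that $\partial\{g>0\}$ has measure zero. Then for every $\varepsilon>0$ there are $n_0$ and $h_0>0$ such that, from every initial set, the last iterate satisfies*

$$\mathbb E\|w_{\mathcal A^n}-w^*\|\le\varepsilon\qquad\text{for all }n\ge n_0,\ h\le h_0 .$$

**Theorem 4** *Let $J=J_{\rm en}$. There are $C$ and $\gamma\in(0,1)$ such that every design satisfies*

$$\|w_{\mathcal A}-w^*\|\le C\big(R(\mathcal A)+h\big)^\gamma. \tag{4.5}$$

*Consequently, from every initial set,*

$$\frac1n\sum_{k=0}^{n-1}\mathbb E\|w_{\mathcal A^k}-w^*\|\le C\big(n^{-1/3}+h\big)^\gamma .$$

Both theorems are proved in Appendix B.

## 5 Conclusion

Random sampling turns single-cell sensitivities into a valid model for changes of positive volume. This gives a mesh-independent iteration bound for unrelaxed topology optimization, and global convergence for a set formulation of the obstacle problem.

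The results have limits. In general Theorem 2 gives stationarity rather than global optimality, and the $L^1$-residual does not resolve the position of a smooth interface, so a subsequent shape phase as in [11] remains useful. The constants in Class 1 grow with the contrast. Theorems 3 and 4 do not cover the case $\kappa=0$ of [11], and the proof of Theorem 3 gives no practical value of $n_0$. We do not claim that the rate $\varepsilon^{-3}$ is optimal.

## Appendix A: Proof of Theorem 1

Here $C$ denotes constants bounded by a polynomial in $\Lambda$. The first inequality in (2.5) follows from (2.4).

### A.1 Sums over subsets of a sample

**Lemma 1** *Let $(x_e)_{e\in E}$ be vectors in a semi-inner product space, let $M=\max_{F\subset E}\|\sum_{e\in F}x_e\|$, and let $S$ be a sample of density $t$. Then*

$$\mathbb E\max_{F\subset S}\Big\|\sum_{e\in F}x_e\Big\|^2\le2t^2M^2+32\,t\sum_e\|x_e\|^2 .$$

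This is a second-moment form of an estimate in [20]; see also [17].

*Proof* With $\xi_e=\mathbf 1_S(e)$ we have

$$\max_{F\subset S}\Big\|\sum_{e\in F}x_e\Big\|=\sup_{\|y\|\le1}\sum_e\xi_e\langle x_e,y\rangle^+\le tM+\sup_{\|y\|\le1}\Big|\sum_e(\xi_e-t)\langle x_e,y\rangle^+\Big| .$$

Let $\epsilon_e$ be independent random signs. By symmetrization, the $L^2$-norm of the last term is at most twice that of $\sup_y|\sum_e\epsilon_e\xi_e\langle x_e,y\rangle^+|$. The contraction principle [13, Theorem 4.12] gives

$$\mathbb E\sup_{s\in T}\Big|\sum_e\epsilon_es_e^+\Big|^2\le4\,\mathbb E\sup_{s\in T}\Big|\sum_e\epsilon_es_e\Big|^2$$

for bounded $T\subset\mathbb R^E$. Applied for fixed $\xi$, it bounds the second moment of the last term by $16\,\mathbb E\|\sum_e\epsilon_e\xi_ex_e\|^2=16t\sum_e\|x_e\|^2$. □

### A.2 Expansion of the state

Put $p=p_\emptyset$ and $\gamma_e=\beta_e+|u|_e+|p|_e$, so that $\sum_e\gamma_e^2\le C$. From

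$$a_F(u_F-u,\varphi)=\sum_{e\in F}\big(b_e(\varphi)-m_e(u,\varphi)\big),$$

together with (2.2) and (iii), we obtain

$$\|u_F-u\|+\|p_F-p\|\le C\Big(\sum_{e\in F}\gamma_e^2\Big)^{1/2}. \tag{A.1}$$

Let $\delta_e=u_e-u$ and $\delta_F=\sum_{e\in F}\delta_e$. Then

$$a(\delta_e,\varphi)=b_e(\varphi)-m_e(u_e,\varphi). \tag{A.2}$$

By (A.1), $|u_e|_e\le C\gamma_e$. So the right side of (A.2) is bounded by $C\gamma_e|\varphi|_e$, and for all real $c_e$,

$$\Big\|\sum_ec_e\delta_e\Big\|^2\le C\sum_ec_e^2\gamma_e^2. \tag{A.3}$$

Put $d_e=\|\delta_e\|_0$. By (A.3) and (iii), the operator $K:c\mapsto\iota\sum_ec_e\delta_e/\gamma_e$ on $\ell^2(E)$ satisfies $\operatorname{tr}\big((K^*K)^2\big)\le C$. The diagonal entries of $K^*K$ are $(d_e/\gamma_e)^2$, so $\sum_e(d_e/\gamma_e)^4\le C$. Hölder's inequality yields

$$\sum_ed_e^{4/3}\le\Big(\sum_e\gamma_e^2\Big)^{2/3}\Big(\sum_e(d_e/\gamma_e)^4\Big)^{1/3}\le C. \tag{A.4}$$

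The interaction between different switches is measured by

$$W^2=\max_{F\subset S}\sum_{e\in S}|\delta_{F\setminus\{e\}}|_e^2 .$$

**Lemma 2** *We have $\mathbb E W^2\le Ct^2$.*

*Proof* Split $E=E'\cup E''$ by independent fair coins, and let $\mathbb E'$ denote the expectation over the split. Then

$$\delta_{F\setminus\{e\}}=4\,\mathbb E'\big[\mathbf 1_{E'}(e)\,\delta_{F\cap E''}\big].$$

By Jensen's inequality,

$$W^2\le16\,\mathbb E'\max_{F\subset S\cap E''}\sum_{e\in S\cap E'}|\delta_F|_e^2 .$$

Condition on the split and on $S\cap E'$. Then $S\cap E''$ is a sample of density $t$ from $E''$. Apply Lemma 1 in the seminorm $(\sum_{e\in S\cap E'}|\cdot|_e^2)^{1/2}\le\|\cdot\|$, for which $M\le C$ by (A.3). The conditional expectation of the maximum is at most

$$Ct^2+32\,t\sum_{f\in E}\sum_{e\in S\cap E'}|\delta_f|_e^2 .$$

The double sum has expectation at most $t\sum_f\|\delta_f\|^2\le Ct$. □

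By (2.1) and (A.2), the remainder $r_F=u_F-u-\delta_F$ satisfies

$$a_F(r_F,\varphi)=-\sum_{e\in F}m_e(\delta_{F\setminus\{e\}},\varphi).$$

Moreover $u_F-u_e=\delta_{F\setminus\{e\}}+r_F$ for $e\in F$. Hence, for every $F\subset S$,

$$\|r_F\|\le CW,\qquad\sum_{e\in F}|u_F-u_e|_e^2\le CW^2. \tag{A.5}$$

### A.3 Expansion of the shares

For $e\in F\subset S$, equations (2.2), (2.3) and (A.2) give

$$\tau_e(F)-\mathcal T_e=\big[j_e(u_F)-j_e(u_e)-m_e(u_F-u_e,p_F)\big]+(\bar\jmath_F-\bar\jmath_e)(\delta_e). \tag{A.6}$$

We bound the sum of the absolute values by random variables that do not depend on $F$.

*The bracket.* It is bounded by

$$C\big(\gamma_e+|u_F-u_e|_e+|p_F-p|_e\big)\,|u_F-u_e|_e .$$

Let $\Gamma^2=\sum_{e\in S}\gamma_e^2$, so that $\mathbb E\Gamma^2\le Ct$. By (A.1) and (A.5) the sum over $e\in F$ is at most $C(\Gamma+W)W$. By Lemma 2 its expectation is at most $Ct^{3/2}$.

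For the last term in (A.6) put

$$X=\{e:d_e>t^{3/4}\},\qquad Y=\sum_{e\in S\cap X}d_e,\qquad W_0=\max_{F\subset S\setminus X}\|\delta_F\|_0 .$$

The variables $Y$ and $W_0$ are independent. From (A.4) we get $\sum_{e\in X}d_e\le Ct^{-1/4}$, $\sum_{e\notin X}d_e^2\le Ct^{1/2}$ and $\sum_ed_e^2\le C$. With Lemma 1 it follows that

$$\mathbb EY\le Ct^{3/4},\qquad\mathbb EY^2\le Ct,\qquad\mathbb EW_0^2\le Ct^{3/2}. \tag{A.7}$$

*Switches in $X$.* For $e\in F\cap X$, condition (iii) and (A.5) give

$$|(\bar\jmath_F-\bar\jmath_e)(\delta_e)|\le d_e\|u_F-u_e\|_0\le d_e\,(Y-d_e+W_0+CW).$$

The sum over these $e$ is at most

$$\sum_{e,f\in S\cap X,\ e\ne f}d_ed_f+YW_0+CYW .$$

The first term has expectation at most $(\mathbb EY)^2$, and the second has expectation $\mathbb EY\,\mathbb EW_0$. For the third we use the Cauchy–Schwarz inequality. By (A.7) and Lemma 2, each expectation is at most $Ct^{3/2}$.

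*Switches outside $X$.* Write $\bar\jmath_F-\bar\jmath_e=(\bar\jmath_F-j'(u))-(\bar\jmath_e-j'(u))$. Split $F\setminus X$ into two sets according to the sign of $(\bar\jmath_F-j'(u))(\delta_e)$, and use linearity on each set. This gives

$$\sum_{e\in F\setminus X}|(\bar\jmath_F-\bar\jmath_e)(\delta_e)|\le2\|u_F-u\|_0W_0+\sum_{e\in S\setminus X}d_e^2 .$$

Since $\|u_F-u\|_0\le Y+W_0+CW$, the right side is bounded by a variable with expectation at most $Ct^{3/2}$. This proves (2.5).

### A.4 Sharpness

Let $N$ be a power of two and $H$ the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm N^{-1/2}$. Take $V=\mathbb R^N$ and

$$|v|_e=|v_e|,\qquad a(v,\varphi)=\varphi^\top(2I+H)^{-1}v,\qquad b_e(v)=j_e(v)=N^{-1/2}v_e,$$

with $m_e$, $b$ and $j$ equal to zero. Assumption 1 holds with $\Lambda=3$, and

$$J(F)-J(\emptyset)-\sum_{e\in F}\mathcal T_e=\frac1N\sum_{e,f\in F,\ e\ne f}H_{ef}.$$

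By [5], for every labelling of the edges of a complete graph on $k\ge2$ vertices by $\pm1$, some vertex subset spans edges whose sum has absolute value at least $ck^{3/2}$. So the maximum over $F\subset S$ is at least $c(|S|/N)^{3/2}$ when $|S|\ge2$. As $N\to\infty$, the expectation of this lower bound tends to $ct^{3/2}$. □

## Appendix B: Proofs for the obstacle problem

### B.1 Preliminary estimates

Write $L=L_{\mathcal A}$ and $w=w_{\mathcal A}$. For $v$ vanishing on $\partial\Omega$, the discrete Sobolev inequality gives $(\int v^6)^{1/6}\le C\|v\|$, and hence $\max|v|\le Ch^{-1/2}\|v\|$. Stampacchia's truncation argument [12] applies to $L$, since $\kappa\le c_{xx'}\le1$. Therefore, if $|Lv|\le C$ and $v$ has boundary values $0$ or $\psi$, then $\max|v|+\|v\|\le C$.

Switch one node $x$. Let $\sigma=1$ if $x\in\mathcal I$ and $\sigma=-1$ otherwise. Let $\mathcal A'$ be the new set and $w+\delta$ the new state. By (4.2) and (4.3),

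$$a_{\mathcal A'}(\delta,\varphi)=\sigma h^d\big[g\varphi+\tfrac{1-\kappa}2\nabla w\cdot\nabla\varphi\big](x).$$

Since $d\ge2$, it follows that

$$|\nabla\delta(x)|\le h^{-d/2}\|\delta\|\le C\big(|\nabla w(x)|+h^{1/2}\big),\qquad|\delta(x)|\le Ch^{1/2}\big(|\nabla w(x)|+1\big). \tag{B.1}$$

Testing (4.2) with $w^-$ gives

$$\|w^-\|^2\le C\int_{\mathcal I}g^+w^-. \tag{B.2}$$

For $\varphi=w-w^*$, equations (4.1)–(4.3) yield

$$a_{\mathcal A}(\varphi,\varphi)=\int_{\mathcal A}g\varphi-\int\lambda^*w+\tfrac{1-\kappa}2\int_{\mathcal A}\nabla w^*\cdot\nabla\varphi .$$

At a zero of $w^*$ we have $\Delta_hw^*\ge0$, so $0\le\lambda^*\le g^+$. Consequently

$$\|w-w^*\|^2\le C\Big(\int_{\mathcal A}gw^++\|w^-\|+\int_{\mathcal A}\min\big\{|\nabla w|^2,\ |\nabla w^*||\nabla w|\big\}\Big). \tag{B.3}$$

### B.2 Proof of Theorem 3

*Step 1: a pointwise inequality.* Put $z=w^+$ and $\omega=\omega_2$ on $\mathcal A$, and $z=-w^-$ and $\omega=\omega_1$ on $\mathcal I$. Then $J_{\rm ls}=\int\omega z^2$. The adjoint state $p=p_\emptyset$ solves $-Lp=2\omega z$ with zero boundary values.

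Let $G\le0$ solve $LG=1$ with zero boundary values. We have $L(w^2)\ge\kappa|\nabla w|^2-C$. So for suitable constants the function $U=\kappa^{-1}w^2+C_1G+C_2$ satisfies

$$U\ge0,\qquad LU\ge|\nabla w|^2 .$$

The functions $w,p,G,U$ are bounded in the maximum norm and in $\|\cdot\|$. Call a node *regular* if $|\nabla w|+|\nabla p|+|\nabla U|\le h^{-1/2}$ there. The other nodes have measure at most $Ch$.

Let $x$ be a node with $\omega z\ne0$. Then $g(x)>0$ and $\sigma=-\operatorname{sign}z(x)$. Expanding $J_{\rm ls}$ and using the adjoint equation, we find

$$h^{-d}\mathcal T_x=\Big[-\omega z^2+\sigma gp+\sigma\tfrac{1-\kappa}2\nabla(w+\delta)\cdot\nabla p\Big](x)+O\big(|\delta(x)|+h^{-d}d_x^2\big),$$

with $d_x$ as in Sect. A.2. At regular nodes $d_x\le Ch^{1/2}$ by (B.1). By (A.4), the sum of $d_x^2$ over these nodes is at most $Ch^{1/3}$. Using (B.1) again, we obtain a function $\rho\ge0$ with $\int\rho\le R+Ch^{1/3}$ such that

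$$\omega z^2+gp\operatorname{sign}z\le C|\nabla w||\nabla p|\mathbf 1_{\rm reg}+\rho\qquad\text{where }\omega z\ne0. \tag{B.4}$$

At irregular nodes we take for $\rho$ a constant that bounds the left side.

*Step 2: a maximum principle for the adjoint.* Fix $\theta\in(0,1)$. Where $p>\theta$ and $\omega z>0$ we have $\omega z\le Cg\le Cgp/\theta$. Where $\omega z\le0$ we have $Lp\ge0$. So (B.4) gives, with $K=C/\theta$,

$$Lp\ge-K\big(|\nabla w||\nabla p|\mathbf 1_{\rm reg}+\rho\big)\qquad\text{on }\{p>\theta\}. \tag{B.5}$$

For $\nu>0$, convexity gives $Le^{\nu v}\ge\nu e^{\nu v}Lv$ at every node. For $|s|\le1$ we have $e^s-1-s\ge s^2/3$ and $|e^s-1|\le2|s|$. Hence, at nodes where $\nu h|\nabla v|\le1$,

$$Le^{\nu v}\ge\nu e^{\nu v}\Big(Lv+\frac{\kappa\nu}3|\nabla v|^2\Big),\qquad|\nabla e^{\nu v}|\le2\nu e^{\nu v}|\nabla v|. \tag{B.6}$$

Define

$$M=6K^2/\kappa,\qquad\mu=\theta e^{-M\max U},\qquad B=\mu e^{MU},\qquad\zeta=p+B,\qquad\nu=\frac1{4\mu}.$$

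Then $\mu\le B\le\theta$ and $LB\ge0$. If $h$ is below a threshold depending on $\theta$, then (B.6) applies to $e^{MU}$ and to $e^{\nu\zeta}$ at all regular nodes. There we get

$$LB\ge MB\big(|\nabla w|^2+2K^2|\nabla U|^2\big),\qquad K|\nabla w||\nabla B|\le MB\big(\tfrac12|\nabla w|^2+2K^2|\nabla U|^2\big).$$

On $\{\zeta>2\theta\}$ we have $p>\theta$. At the regular nodes of this set, (B.5) therefore implies

$$L\zeta\ge\tfrac12M\mu|\nabla w|^2-K|\nabla w||\nabla\zeta|-K\rho\ge-\frac{\kappa\nu}3|\nabla\zeta|^2-K\rho .$$

At its irregular nodes $L\zeta\ge-K\rho$. In both cases $Le^{\nu\zeta}\ge-C_\theta\rho$.

Thus $\Theta=(e^{\nu\zeta}-e^{2\nu\theta})^+$ satisfies $L\Theta\ge-C_\theta\rho$ on all of $\Omega_h$, and it vanishes on the boundary. Since $G\le0$,

$$\nu\int(p-2\theta)^+\le\int\Theta=\int G\,L\Theta\le C_\theta\int\rho .$$

The same argument applies to $-p$. Hence $\int|p|\le2\theta+C_\theta\int\rho$.

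*Step 3: proof of (4.4).* The adjoint equation gives $\|p\|^2\le C\int|p|$. Summing (B.4) and applying Young's inequality, we obtain

$$J_{\rm ls}\le C\|p\|+\int\rho\le C\theta^{1/2}+C_\theta\int\rho .$$

Choose $\theta$ with $C\theta^{1/2}\le\eta$. This proves (4.4) for small $h$. For the remaining $h$ it holds after enlarging $C_\eta$, because $J_{\rm ls}$ is bounded.

*Step 4: convergence of the states.* The objective is nonincreasing along the iteration. So (4.4) and Theorem 2 give

$$\mathbb EJ_{\rm ls}(\mathcal A^n)\le\eta+C_\eta\big(Cn^{-1/3}+h^{1/3}\big).$$

As $\|w-w^*\|$ is bounded, it remains to show that it tends to zero along any sequence of designs with $h\to0$ and $J_{\rm ls}\to0$. The first two terms in (B.3) tend to zero by (B.2) and the lower bound on the weights.

For the third term fix $0<s<\frac12\min_{\partial\Omega}\psi$, and put

$$\mathcal A_s=\{x\in\mathcal A:\ |w(x)|\le s,\ h|\nabla w(x)|\le s\}.$$

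Test (4.2) with $\max(-2s,\min(w,2s))-2s$. All edges contribute nonnegative terms, and we get $\int_{\mathcal A_s}|\nabla w|^2\le Cs$.

The measure of $\mathcal A\setminus\mathcal A_s$ tends to zero. Indeed, by Chebyshev's inequality this holds for $\{w<-s\}$, for $\{h|\nabla w|>s\}$, and for $\mathcal A\cap\{w>s,\ g>s'\}$ with any fixed $s'>0$. The grid measure of $\{0<g\le s'\}$ is asymptotically at most the Lebesgue measure of its closure. As $s'\downarrow0$ these closures decrease to a set consisting of discontinuity points of $g$ and points of $\partial\{g>0\}$, which is a null set.

Finally, $\Delta_h(w^*-\psi)$ is bounded. By odd reflection and Parseval's identity, the second differences of $w^*-\psi$ are bounded in the discrete $L^2$-norm. The Sobolev inequality then gives $\int|\nabla w^*|^6\le C$. By Hölder's inequality,

$$\limsup\int_{\mathcal A}|\nabla w^*||\nabla w|\le Cs^{1/2}.$$

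Letting $s\downarrow0$ completes the proof. □

### B.3 Proof of Theorem 4

The number $-J_{\rm en}(\mathcal A)$ is the minimum of $\frac12a_{\mathcal A}(v,v)+\int_{\mathcal I}gv$ over $v$ with boundary values $\psi$. For a switch at $x\in\mathcal I$, expansion about the new minimizer gives

$$-\mathcal T_x=-h^d\big[gw+\tfrac{1-\kappa}4|\nabla w|^2\big](x)-\tfrac12a_{\mathcal A'}(\delta,\delta).$$

For $x\in\mathcal A$, expansion about the old minimizer gives

$$-\mathcal T_x=h^d\big[g(w+\delta)+\tfrac{1-\kappa}4|\nabla(w+\delta)|^2\big](x)+\tfrac12a_{\mathcal A}(\delta,\delta).$$

In the first identity we use (B.1). In the second we use

$$\tfrac14a_{\mathcal A}(\delta,\delta)+h^dg(x)\delta(x)\ge-Ch^{d+1},\qquad a_{\mathcal A}(\delta,\delta)\ge\kappa h^d|\nabla\delta(x)|^2 .$$

With $\rho(x)=h^{-d}\mathcal T_x^-+Ch$ on $\{g>0\}$, and $\rho=0$ elsewhere, we obtain

$$gw^-\le C_3|\nabla w|^2+\rho\ \text{ on }\mathcal I\cap\{g>0\},\qquad gw+\tfrac{\kappa(1-\kappa)}4|\nabla w|^2\le\rho\ \text{ on }\mathcal A. \tag{B.7}$$

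Let $v=w^-$, $r=\max(2,12C_3/\kappa)$ and $Q=\int_{\mathcal I}g^+v^r$. Let $\mathcal S$ be the set of nodes with $v>0$ and $h|\nabla w|\le v/r$.

Test (4.2) with $-v^r$. Every edge contributes a nonnegative term. At the neighbours of $x\in\mathcal S$ we have $v\ge(1-1/r)v(x)$, and $(1-1/r)^{r-1}\ge1/3$. Each edge is counted at most twice, so

$$\frac{\kappa r}6\int_{\mathcal S}v^{r-1}|\nabla w|^2\le\int_{\mathcal I}gv^r\le Q .$$

Outside $\mathcal S$ we have $v\le rh|\nabla w|$, so those nodes contribute at most $Ch$ to $Q$. On $\mathcal S$ we multiply the first inequality of (B.7) by $v^{r-1}$. This gives $Q\le\frac12Q+C(R+h)$.

By Hölder's inequality and (B.2), $\|w^-\|\le C(R+h)^{1/(2r)}$. The second inequality of (B.7) gives

$$\int_{\mathcal A}\big(gw^++|\nabla w|^2\big)\le C\big(R+h+\|w^-\|\big).$$

Now (B.3) yields (4.5) with $\gamma=1/(4r)$ if $R+h\le1$. Otherwise (4.5) holds because the error is bounded. The last assertion follows from Theorem 2 and Jensen's inequality. □
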